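\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\MPC}{\mathrm{MPC}}
\newcommand{\DB}{\mathrm{DB}}
\newcommand{\cPE}{c_{\mathrm{PE}}}

\title{\LARGE \bf A Short Proof of Non-asymptotic Bounds for Learning-based Linear MPC With Input Constraints and Sub-Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability theorem of Lei, Siriya, Ne\v{s}i\'c and Pu for learning-based model predictive control (MPC) under hard input constraints. The plant is an unknown reachable linear system with $\|A\|\le1$, driven by i.i.d.\ zero-mean sub-Gaussian noise. The controller switches between MPC and a saturated deadbeat law, adds a uniform excitation, and takes its model from regularized least squares. We observe that MPC acts only inside a fixed ball, so its value function need not be analyzed. A Gaussian integral shows that an inaccurate estimate is exponentially unlikely, and a one-step drift inequality then bounds an exponential moment of the state uniformly in time. The high-probability state bound follows at each fixed time $t\ge0$, for any positive input bound. The original theorem's horizon condition and its lower bound on the noise covariance are not needed.
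\end{abstract}

\section{INTRODUCTION}

Model predictive control (MPC) chooses each input by optimizing over the predictions of a model, which makes it a natural tool when actuators are limited \cite{rawlings}. When the model is unknown, learning-based MPC estimates it from data \cite{hewing}. Guarantees for parametric schemes typically rest on bounded disturbances and on a feedback that stabilizes every model in an uncertainty set \cite{lorenzen,leitube}. Unbounded noise drives the state out of every bounded set and calls for a global argument. Two lines of work bear on that problem.

The first is stochastic stabilization with bounded inputs. For a known marginally stable plant, mean-square boundedness was obtained in \cite{ramponi} when the input bound is large enough, and in \cite{ganguly} for every positive input bound. For unknown plants, the scalar Gaussian case was treated in \cite{siriya22}. The closest precursor of our argument is \cite{siriya23}, which analyzes an adaptive saturated deadbeat controller through the function $e^{|x|}$. That work assumes an excitation condition and requires the input bound to dominate the noise.

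The second is non-asymptotic identification. Least-squares error bounds can be derived from a small-ball condition on the regressors \cite{simchowitz}. This condition was verified for nonlinear policies with bounded trajectories in \cite{li}, and error bounds along growing trajectories were developed in \cite{siriya24}.

Lei, Siriya, Ne\v{s}i\'c and Pu \cite{lei} bring these lines together in a controller that switches between MPC and a saturated deadbeat law. Their main theorem is a high-probability state bound, valid after a transient and under a condition on the horizon, weights and thresholds. Its proof, the only one we know, derives decrease conditions for two finite-horizon costs, perturbs them using Lipschitz estimates for both control laws, and joins them across four switching cases. It imports an excitation lemma from \cite{leitube}, an identification theorem from \cite{siriya24} and a stochastic stability theorem from \cite{siriya25}.

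This paper proves the theorem without these results. We keep the controller, and we assume reachability, $\|A\|\le1$ and i.i.d.\ zero-mean sub-Gaussian noise. Our contributions are the following.

\textbf{(1)} We remove MPC from the analysis. The switching rule selects the deadbeat law outside a fixed ball, and inside the ball it is enough that the input is bounded.

\textbf{(2)} We prove the identification bound directly, by estimating one Gaussian integral from above and from below. No covering argument or eigenvalue bound for the Gram matrix is required.

\textbf{(3)} We bound an exponential moment of the state uniformly in time. This gives the conclusion of \cite[Theorem~1]{lei} at each fixed $t\ge0$, for every horizon and every positive input bound, even if the noise covariance is singular.

\textit{Notation}: We write $|x|$ and $\|x\|_\infty$ for the Euclidean and maximum norms of a vector, and $\|M\|$, $\|M\|_F$ and $M^\dagger$ for the spectral norm, Frobenius norm and pseudoinverse of a matrix. The map $\operatorname{sat}_D$ is the radial projection onto $\{|x|\le D\}$. A function is of class $\mathcal L$ if it is continuous and decreases to zero. We set $\mathbb N_0:=\{0,1,\dots\}$ and $\Rc_\kappa(A,B):=[B\ \ AB\ \cdots\ A^{\kappa-1}B]$.

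\section{Problem Setup}

The plant is
\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad t\in\mathbb N_0,
\end{equation}
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and a deterministic initial state $x_0$. The parameter $\theta^*=[A\ B]$ is unknown, and the input must satisfy $\|u_t\|_\infty\le u_{\max}$ for a given $u_{\max}>0$.

\begin{assumption}(Disturbance)\label{a1}
The vectors $w_t$ are i.i.d.\ with zero mean, and for some $\sigma_W>0$ we have $\E e^{f^\top w_t}\le e^{\sigma_W^2|f|^2/2}$ for all $f\in\mathbb R^n$.
\end{assumption}

\begin{assumption}(System Matrices)\label{a2}
We have $\|A\|\le1$, and $\Rc_*:=\Rc_\kappa(A,B)$ has rank $n$ for a given $\kappa\ge1$. We let $\underline\sigma_B>0$ be its $n$th singular value.
\end{assumption}

\begin{remark}
Both assumptions follow from those of \cite{lei}, where the noise covariance must also be diagonal and positive definite. For centered vectors, the usual definitions of sub-Gaussianity agree up to an absolute factor in $\sigma_W$ \cite{vershynin}. Assumption~\ref{a1} implies $\E e^{|w_t|}<\infty$.
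\end{remark}

\textbf{Control Objective:} At each time, the state should lie with high probability in a ball whose radius decreases to a limit that does not depend on $x_0$.

\section{Learning-based MPC-DB Switching Control Law and Theoretical Guarantees}

This section recalls Algorithm~1 of \cite{lei} and states our result. Inputs are chosen in blocks of $\kappa$ steps. Let $\bar x_\tau:=x_{\kappa\tau}$ and $\bar u_\tau:=[u_{\kappa\tau+\kappa-1};\dots;u_{\kappa\tau}]$, and stack $\bar w_\tau$ in the same way. Then
\begin{equation}\label{sub}
\bar x_{\tau+1}=A^\kappa\bar x_\tau+\Rc_*\bar u_\tau+\Rc_\kappa(A,I)\bar w_\tau .
\end{equation}
The stacks are printed in the opposite order in \cite{lei}. We use the order of \cite{siriya23}, which is the one that makes \eqref{sub}, the design model of both papers, correct.

\subsection{Regularized Least Squares}

Fix $\psi>0$ and an arbitrary $\hat\theta_0$, and let $z_t:=[x_t;u_t]$. For $t\ge1$, the estimate $\hat\theta_t\in\mathbb R^{n\times(n+m)}$ minimizes
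\begin{equation}\label{rls}
J_t(\theta):=\sum_{s=0}^{t-1}|x_{s+1}-\theta z_s|^2+\psi\|\theta\|_F^2 .
\end{equation}

\subsection{MPC-DB Switching Control Law}

Fix $C\in(0,u_{\max})$ and let $D:=u_{\max}-C$. For $\theta=[\hat A\ \hat B]$, the saturated deadbeat (DB) law is
\[
\pi_\DB(x,\theta):=\operatorname{sat}_D(-G(\theta)x),\quad
G(\theta):=\Rc_\kappa(\hat A,\hat B)^\dagger\hat A^\kappa .
\]
Given a horizon $N\ge1$ and weights $Q>0$, $R\succ0$, consider the predicted cost
\begin{equation}\label{cost}
\sum_{i=0}^{N}Q\bigl(e^{|\hat x_i|}-1\bigr)^2+\sum_{i=0}^{N-1}\hat u_i^\top R\hat u_i ,
\end{equation}
where $\hat x_0=x$ and $\hat x_{i+1}=\hat A^\kappa\hat x_i+\Rc_\kappa(\hat A,\hat B)\hat u_i$. Its minimum subject to $\|\hat u_i\|_\infty\le D$ is $Y_\MPC(\theta,x)$, and $\pi_\MPC(x,\theta)$ is the optimal $\hat u_0$. The minimizer is unique by strict convexity, and hence continuous in $(x,\theta)$. The value of \eqref{cost} for $\hat u_i=\pi_\DB(\hat x_i,\theta)$ is $Y_\DB(\theta,x)\ge Y_\MPC(\theta,x)$.

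Choose positive thresholds with $c_\MPC-c_3\ge c_\DB$. Starting from $s_0=\DB$, the mode evolves by
\begin{equation}\label{switch}
s_{\tau+1}=\begin{cases}
\MPC,& Y_\DB(\hat\theta_{\kappa\tau},\bar x_\tau)<c_\DB,\\
\DB,& Y_\MPC(\hat\theta_{\kappa\tau},\bar x_\tau)\ge c_\MPC,\\
s_\tau,&\text{otherwise.}
\end{cases}
\end{equation}
With the nominal input $\bar\pi_\tau:=\pi_{s_{\tau+1}}(\bar x_\tau,\hat\theta_{\kappa\tau})$, the applied input is
\begin{equation}\label{input}
\bar u_\tau=\bar\pi_\tau+\bar v_\tau .
\end{equation}
Here $\bar v_\tau$ stacks excitations $v_t$ that are i.i.d., uniform on $[-C,C]^m$ and independent of the disturbances.

Let $\F_t$ be the $\sigma$-field generated by $(w_s,v_s)_{s<t}$, and let $L_0:=\ln(1+\sqrt{c_\MPC/Q})$. We will use only two properties of the nominal input.
\begin{itemize}
\item[(P1)] $\bar\pi_\tau$ is $\F_{\kappa\tau}$-measurable and $\|\bar\pi_\tau\|_\infty\le D$.
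\item[(P2)] $\bar\pi_\tau=\pi_\DB(\bar x_\tau,\hat\theta_{\kappa\tau})$ whenever $|\bar x_\tau|\ge L_0$.
\end{itemize}
Property (P1) holds by construction. For (P2), suppose that $|\bar x_\tau|\ge L_0$. The first term of \eqref{cost} alone gives $Y_\DB\ge Y_\MPC\ge c_\MPC$, whatever the estimate, so \eqref{switch} selects DB.

\subsection{Theoretical Results}

\begin{theorem}\label{main}
Consider system \eqref{sys} under Assumptions~\ref{a1}--\ref{a2} and the controller \eqref{rls}--\eqref{input}, with any design parameters as above. There are constants $\lambda,a>0$ and $K\ge1$, independent of $x_0$ and $\hat\theta_0$, such that
\begin{equation}\label{moment}
\E e^{\lambda|x_t|}\le K\bigl(1+e^{2\lambda|x_0|-at}\bigr),\qquad\forall t\in\mathbb N_0 .
\end{equation}
Consequently, for every $\delta\in(0,1)$,
\begin{equation}\label{prob}
\Prob\bigl(|x_t|\le\tilde\eta(t)+\tilde c\bigr)\ge1-\delta,\qquad\forall t\in\mathbb N_0,
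\end{equation}
where $\tilde\eta\in\mathcal L$ and $\tilde c\ge0$ are given by
\[
\tilde\eta(t)=\frac1\lambda\ln\bigl(1+e^{2\lambda|x_0|-at}\bigr),\qquad
\tilde c=\frac1\lambda\ln\frac K\delta .
\]
\end{theorem}

\begin{remark}
Theorem~1 of \cite{lei} asserts \eqref{prob} for some $\tilde\eta\in\mathcal L$ and $\tilde c\ge0$, with probability $1-3\delta$ and for $t\ge t_1$. It assumes $N\ge2$ and an inequality \cite[(12)]{lei} linking $N$ to the weights, thresholds and input bound. Theorem~\ref{main} therefore contains it, with $t_1=0$. The proof in \cite{lei} uses a stronger form of that inequality, with an additional noise-dependent factor. We need neither form.
\end{remark}

\begin{corollary}\label{cor}
Under Assumptions~\ref{a1}--\ref{a2}, Theorem~\ref{main} remains true if $\bar\pi_\tau$ in \eqref{input} is any nominal input satisfying (P1) and (P2) for some constant $L_0\ge0$. Moreover, $\sup_t\E|x_t|^k<\infty$ for every $k\ge1$, and $\hat\theta_t\to\theta^*$ almost surely.
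\end{corollary}

\begin{remark}
As in \cite{lei}, the probability in \eqref{prob} refers to each fixed $t$. If the noise has unbounded support, then \eqref{sys} forces $\sup_t|x_t|=\infty$ almost surely. Our constants depend on the plant and the noise law and are not optimized. In particular, we do not show that $\tilde c$ vanishes with the noise level, and we make no claim about the performance of MPC inside the ball.
\end{remark}

\section{Proof of Main Result}

Section~\ref{sec:est} bounds the probability of an inaccurate estimate. Section~\ref{sec:stab} shows that an accurate estimate pushes a large state inward, and combines the two facts. Throughout, Assumptions~\ref{a1}--\ref{a2}, (P1) and (P2) are in force, and no constant depends on $x_0$, $\hat\theta_0$ or time.

Both parts use a crude growth bound. By (P1), $|u_t|\le U:=\sqrt m\,u_{\max}$. Since $\|A\|\le1$,
\begin{equation}\label{growth}
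|x_{t+1}|\le|x_t|+g_t,\qquad g_t:=\|B\|U+|w_t| .
\end{equation}
Let $b:=\ln\E e^{g_0}\in(0,\infty)$. For $\lambda\in(0,1]$, Jensen's inequality gives $\E e^{\lambda g_t}\le e^{\lambda b}$. By independence,
\begin{equation}\label{crude}
\E\bigl[e^{\lambda|x_{t+j}|}\,\big|\,\F_t\bigr]\le e^{\lambda|x_t|+\lambda bj},\qquad t,j\in\mathbb N_0 .
\end{equation}

\subsection{Estimation Error Bound}\label{sec:est}

We begin by showing that the injected signal excites every direction of the regressor.

\begin{lemma}\label{pe}
There is $\cPE>0$ such that, for every unit vector $\zeta\in\mathbb R^{n+m}$ and every $\tau\in\mathbb N_0$,
\[
\Prob\bigl(|\zeta^\top z_{\kappa(\tau+1)}|\le\cPE\,\big|\,\F_{\kappa\tau}\bigr)\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
Let $\nu:=\sqrt{\kappa m}/C$. If $v$ is uniform on $[-C,C]^k$ with $k\le\kappa m$, then for all $f\in\mathbb R^k$, $y\in\mathbb R$ and $h>0$,
\begin{equation}\label{unif}
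|f|\,\Prob\bigl(|y+f^\top v|\le h\bigr)\le\nu h .
\end{equation}
Indeed, for $f\ne0$, pick $i$ with $|f_i|\ge|f|/\sqrt k$ and fix the other coordinates of $v$. The event then confines $v_i$ to an interval of length $2h/|f_i|$.

Put $t=\kappa(\tau+1)$ and $p=\Prob(|\zeta^\top z_t|\le h\mid\F_{\kappa\tau})$, and write $\zeta^\top z_t=\zeta_1^\top x_t+\zeta_2^\top u_t$. Given $\F_t$, this variable is a constant plus $\zeta_2^\top v_t$. So \eqref{unif} gives
\[
p\,|\zeta_2|\le\nu h .
\]
The event $|\zeta^\top z_t|\le h$ also implies $|\zeta_1^\top x_t|\le h+U|\zeta_2|$. Given $\F_{\kappa\tau}$ and $\bar w_\tau$, equation \eqref{sub} shows that $\zeta_1^\top x_t$ is a constant plus $(\Rc_*^\top\zeta_1)^\top\bar v_\tau$. Since $|\Rc_*^\top\zeta_1|\ge\underline\sigma_B|\zeta_1|$, a second use of \eqref{unif} gives
\[
p\,\underline\sigma_B|\zeta_1|\le\nu(h+U|\zeta_2|).
\]
Multiply this by $p\le1$ and insert the first bound to get
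\[
p^2\le p^2\bigl(|\zeta_1|+|\zeta_2|\bigr)\le\nu h\Bigl(\frac{1+\nu U}{\underline\sigma_B}+1\Bigr).
\]
Let $\cPE$ be the value of $h$ that makes the right side $1/4$.
\end{proof}

\begin{proposition}\label{est}
Let $d:=n(n+m)$. For every $\epsilon>0$ there are $K_1,c_1>0$ such that, for all $t\in\mathbb N_0$,
\[
\Prob\bigl(\|\hat\theta_t-\theta^*\|>\epsilon\bigr)\le K_1(1+|x_0|)^{d/2}e^{-c_1t}.
\]
\end{proposition}

\begin{proof}
Taking $K_1\ge1$ covers $t=0$, so fix $t\ge1$. Let $\beta:=1/(8\sigma_W^2)$ and $\Theta:=\{\theta:\|\theta-\theta^*\|>\epsilon\}$, and define
\[
\Lambda:=\int_\Theta e^{\beta(J_t(\theta^*)-J_t(\theta))}\,d\theta .
\]
Lebesgue measure is scaled so that $\int e^{-c\|H\|_F^2}dH=c^{-d/2}$ for $c>0$.

\emph{Step 1: $\Lambda$ has a small mean.}
Fix $\theta\in\Theta$ and put
\[
\Delta=\theta-\theta^*,\quad M=\sum_{s<t}w_s^\top\Delta z_s,\quad S=\sum_{s<t}|\Delta z_s|^2 .
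\]
Since $x_{s+1}-\theta z_s=w_s-\Delta z_s$,
\begin{equation}\label{diff}
J_t(\theta^*)-J_t(\theta)=2M-S+\psi\|\theta^*\|_F^2-\psi\|\theta\|_F^2 .
\end{equation}
Assumption~\ref{a1} gives $\E e^{4\beta f^\top w_s-\beta|f|^2}\le1$ for every $f$, and $w_s$ is independent of $z_0,\dots,z_s,w_0,\dots,w_{s-1}$. Conditioning successively, we obtain $\E e^{4\beta M-\beta S}\le1$.

Next, a top right singular vector $\zeta$ of $\Delta$ satisfies $|\Delta z|\ge\epsilon|\zeta^\top z|$ for all $z$. By Lemma~\ref{pe},
\[
\E\bigl[e^{-\beta|\Delta z_{\kappa(\tau+1)}|^2}\,\big|\,\F_{\kappa\tau}\bigr]\le q:=\frac{1+e^{-\beta\epsilon^2\cPE^2}}{2}<1 .
\]
Keep only the terms $s=(2j-1)\kappa$ of $S$, for $1\le j\le k:=\lfloor t/(2\kappa)\rfloor$. The $j$th of them is $\F_{2j\kappa}$-measurable, so applying the last bound with $\tau=2k-2,\dots,2,0$ gives $\E e^{-\beta S}\le q^k$. By the Cauchy--Schwarz inequality,
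\[
\E e^{\beta(2M-S)}\le\bigl(\E e^{4\beta M-\beta S}\bigr)^{1/2}\bigl(\E e^{-\beta S}\bigr)^{1/2}\le q^{k/2}.
\]
Using \eqref{diff} and integrating over $\theta$, we find
\begin{equation}\label{upper}
\E\Lambda\le e^{\beta\psi\|\theta^*\|_F^2}(\beta\psi)^{-d/2}q^{k/2}.
\end{equation}

\emph{Step 2: $\Lambda$ is not small when $\hat\theta_t\in\Theta$.}
Let $\Gamma:=\psi+\sum_{s<t}|z_s|^2$. Since $\hat\theta_t$ minimizes the quadratic function $J_t$, every matrix $H$ satisfies
\begin{align*}
J_t(\hat\theta_t+H)&=J_t(\hat\theta_t)+\sum_{s<t}|Hz_s|^2+\psi\|H\|_F^2\\
&\le J_t(\theta^*)+\Gamma\|H\|_F^2 .
\end{align*}
The complement of $\Theta$ is convex. So if $\hat\theta_t\in\Theta$, then for every $H$ at least one of $\hat\theta_t\pm H$ lies in $\Theta$, and
\[
\Lambda\ge\tfrac12\int e^{-\beta\Gamma\|H\|_F^2}dH=\tfrac12(\beta\Gamma)^{-d/2}.
\]

\emph{Step 3: Comparison.}
Step 2 shows that the indicator of $\{\hat\theta_t\in\Theta\}$ is at most $(2(\beta\Gamma)^{d/2}\Lambda)^{1/2}$. By Cauchy--Schwarz and \eqref{upper},
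\[
\Prob(\hat\theta_t\in\Theta)^2\le2e^{\beta\psi\|\theta^*\|_F^2}\,\E\bigl[(\Gamma/\psi)^{d/2}\bigr]\,q^{k/2}.
\]
By \eqref{growth}, $|z_s|\le U+|x_0|+\sum_{j<s}g_j$. As $d\ge2$, Minkowski's inequality gives
\[
\bigl(\E\Gamma^{d/2}\bigr)^{2/d}\le\psi+t\bigl(U+|x_0|+t(\E g_0^d)^{1/d}\bigr)^2 .
\]
Hence $\Prob(\hat\theta_t\in\Theta)$ is at most a constant times $(1+|x_0|)^{d/2}t^{3d/4}q^{t/(8\kappa)}$. The claim follows for any positive $c_1<\ln(1/q)/(8\kappa)$.
\end{proof}

\begin{remark}
Treating the state and input parts of $\zeta$ separately in Lemma~\ref{pe} is an idea of \cite{li}; see also \cite{leitube}. That the injected signal can replace the covariance bound was suggested in \cite[Remark~1]{lei}. Integrating an exponential supermartingale against a Gaussian is the method of mixtures \cite{abbasi}. Restricting the integral to wrong parameters is the usual route to concentration of Gibbs posteriors \cite{syring}, and integration is combined with small-ball estimates in \cite{tu}. Here a single integral accounts for both the noise and the excitation.
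\end{remark}

\subsection{Stability Bound}\label{sec:stab}

An approximate deadbeat law need not be close to the exact one at every state. It only has to shorten large states by a fixed amount.

\begin{lemma}\label{db}
Let $r:=D\underline\sigma_B/4$. There is $\epsilon>0$ such that $\|\theta-\theta^*\|\le\epsilon$ and $|x|\ge2r$ imply
\[
|A^\kappa x+\Rc_*\pi_\DB(x,\theta)|\le|x|-r .
\]
\end{lemma}

\begin{proof}
Since $\Rc_*$ has full row rank, $G$ is continuous at $\theta^*$, with $\Rc_*G(\theta^*)=A^\kappa$ and $\|G(\theta^*)\|\le1/\underline\sigma_B$. Choose $\epsilon$ so that $\|\theta-\theta^*\|\le\epsilon$ implies
\[
\|A^\kappa-\Rc_*G(\theta)\|\le\tfrac12,\qquad\|G(\theta)\|\le2/\underline\sigma_B .
\]
We have $\pi_\DB(x,\theta)=-\alpha G(\theta)x$, where $\alpha=D/\max\{D,|G(\theta)x|\}\in(0,1]$. Thus $\alpha|x|\ge\min\{|x|,D\underline\sigma_B/2\}=2r$. The vector to be bounded equals
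\[
(1-\alpha)A^\kappa x+\alpha\bigl(A^\kappa-\Rc_*G(\theta)\bigr)x,
\]
whose norm is at most $|x|-\alpha|x|/2\le|x|-r$.
\end{proof}

Fix this $\epsilon$, and let $\mathcal E_\tau:=\{\|\hat\theta_{\kappa\tau}-\theta^*\|>\epsilon\}$. Far from the origin, centered noise barely increases the expected norm, so the decrease $r$ prevails however small it is. Our next lemma applies the exponential drift method of \cite{hajek}, used for adaptive deadbeat control in \cite{siriya23}, with a small exponent.

\begin{lemma}\label{drift}
There are $L>0$ and $\lambda_0\in(0,\frac12]$ such that, for all $\lambda\in(0,\lambda_0]$ and $\tau\in\mathbb N_0$,
\[
\E\bigl[e^{\lambda|\bar x_{\tau+1}|}\,\big|\,\F_{\kappa\tau}\bigr]\le e^{-\lambda r/4}e^{\lambda|\bar x_\tau|}
\]
on the event $\{|\bar x_\tau|\ge L\}\setminus\mathcal E_\tau$.
\end{lemma}

\begin{proof}
Write $\bar x_{\tau+1}=y+\xi$, with
\[
y=A^\kappa\bar x_\tau+\Rc_*\bar\pi_\tau,\qquad\xi=\Rc_*\bar v_\tau+\Rc_\kappa(A,I)\bar w_\tau .
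\]
Condition on $\F_{\kappa\tau}$, so that $y$ is fixed while $\xi$ is centered and keeps its law. The constant $\mu:=\E e^{|\xi|}$ is finite, and $\E|\xi|^2\le\mu$. Set
\[
L=\max\{L_0,\,2r+\mu/r\},\qquad\lambda_0=\min\{\tfrac12,\,r/(4\mu)\}.
\]
On the stated event, (P2) and Lemma~\ref{db} give $|y|\le|\bar x_\tau|-r$. Since $r|\bar x_\tau|\ge2r^2+\mu$,
\begin{align*}
\E|y+\xi|^2&=|y|^2+\E|\xi|^2\\
&\le(|\bar x_\tau|-r)^2+\mu\le(|\bar x_\tau|-r/2)^2 .
\end{align*}
Hence $\E|y+\xi|\le|\bar x_\tau|-r/2$. The variable $Z=|y+\xi|-|y|$ satisfies $|Z|\le|\xi|$, so the exponential series gives $e^{\lambda Z}\le1+\lambda Z+\lambda^2e^{|\xi|}$. Therefore $\E e^{\lambda Z}\le e^{\lambda\E Z+\lambda^2\mu}$, and
\[
\E e^{\lambda|y+\xi|}\le e^{\lambda\E|y+\xi|+\lambda^2\mu}\le e^{\lambda(|\bar x_\tau|-r/2+r/4)} .
\]
\end{proof}

\textit{Proof of Theorem~\ref{main}.}
Take $K_1,c_1$ from Proposition~\ref{est} for the above $\epsilon$, and set
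\[
\lambda=\min\Bigl\{\lambda_0,\frac{c_1}{4b}\Bigr\},\quad\rho=e^{-\lambda r/4},\quad V_\tau=e^{\lambda|\bar x_\tau|}.
\]
Use Lemma~\ref{drift} where it applies and \eqref{crude} elsewhere. This gives
\[
\E V_{\tau+1}\le\rho\,\E V_\tau+e^{\lambda b\kappa}\bigl(e^{\lambda L}+\E[V_\tau\mathbf 1_{\mathcal E_\tau}]\bigr).
\]
To bound the last term, apply Cauchy--Schwarz, then \eqref{crude} with exponent $2\lambda\le1$ and Proposition~\ref{est}:
\begin{align*}
\E[V_\tau\mathbf 1_{\mathcal E_\tau}]
&\le e^{\lambda|x_0|+\lambda b\kappa\tau}K_1^{1/2}(1+|x_0|)^{d/4}e^{-c_1\kappa\tau/2}\\
&\le K_2\,e^{2\lambda|x_0|}e^{-c_1\kappa\tau/4}.
\end{align*}
The second line holds for some constant $K_2$, because $\lambda b\le c_1/4$ and $(1+|x_0|)^{d/4}e^{-\lambda|x_0|}$ is bounded. With $\rho_1:=\max\{\sqrt\rho,e^{-c_1\kappa/4}\}\in(\rho,1)$ and a further constant $K_3$, we arrive at
\[
\E V_{\tau+1}\le\rho\,\E V_\tau+K_3\bigl(1+e^{2\lambda|x_0|}\rho_1^\tau\bigr).
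\]
Iterating from $V_0=e^{\lambda|x_0|}$ yields
\[
\E V_\tau\le\frac{K_3}{1-\rho}+\Bigl(1+\frac{K_3}{\rho_1-\rho}\Bigr)e^{2\lambda|x_0|}\rho_1^\tau .
\]
For any $t$, let $\tau=\lfloor t/\kappa\rfloor$. Then $\E e^{\lambda|x_t|}\le e^{\lambda b\kappa}\E V_\tau$ by \eqref{crude}, and $\rho_1^\tau\le\rho_1^{-1}e^{-at}$ with $a:=\ln(1/\rho_1)/\kappa$. This proves \eqref{moment}. The right side of \eqref{moment} equals $\delta e^{\lambda(\tilde\eta(t)+\tilde c)}$, so Markov's inequality gives \eqref{prob}. \hfill$\blacksquare$

\smallskip
\textit{Proof of Corollary~\ref{cor}.}
The nominal input entered the argument only through (P1) and (P2). The moment bounds follow from \eqref{moment}. Almost sure convergence follows from Proposition~\ref{est} and the Borel--Cantelli lemma. \hfill$\blacksquare$

\section{Example}

The simulation in \cite{lei} uses a planar rotation $A$, an invertible $B$ and standard Gaussian noise, with $Q=1$, $N=5$, $c_\MPC=200$, $c_\DB=100$ and $c_3=50$. In the notation of that paper, its condition (12) reads
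\[
(\gamma-1)m_2^2+\frac{\gamma^2}{N-1}<\frac{q_3^{\min}}{q_3^{\max}},
\]
where $\gamma>1$ and $m_2^2\ge0$. These thresholds give $q_3^{\min}=1/(2\gamma)$ and $q_3^{\max}=16\gamma$. The condition thus forces $N-1>32\gamma^4>32$, and it fails for the simulated horizon.

Assumptions~\ref{a1}--\ref{a2} hold with $\kappa=1$, so Theorem~\ref{main} does cover this example. The MPC law can act there only when $|x_t|<\ln(1+\sqrt{200})\approx2.72$.

\section{Conclusion}

We have given a self-contained proof of the stability theorem of \cite{lei} for reachable linear systems with $\|A\|\le1$ and i.i.d.\ zero-mean sub-Gaussian noise. Stability comes from the deadbeat law outside a ball and from the exponentially small probability of a poor estimate. It therefore holds for every prediction horizon and every positive input bound. Quantifying how much MPC improves performance inside the ball requires a separate analysis.

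\end{document}
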